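# On what an observation window determines about the structure factor, with applications to hyperuniformity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of the structure factor $S$ and tests of hyperuniformity see a point process through a bounded window. We ask what they could learn from unlimited data, that is, from the exact law of the process in the window. Call two stationary point processes *twins* if these laws coincide.

For every rapidly mixing process with $S(0)>0$, we show that the structure factors of its twins, at the scale of a large window, obey only two constraints: they are nonnegative, and they reproduce the pair correlations at the observed lags. Each such process has, for every bounded window, a mixing hyperuniform twin. In the other direction, the Ginibre ensemble has twins with any value of $S(0)$. We also identify the smallest wavenumber accessible from a window. It is a sharp threshold that does not depend on the process. For boxes and balls, it is the square root of the first Dirichlet eigenvalue.

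## 1 Introduction

A stationary point process is hyperuniform when its number variance in a large ball is negligible compared with the volume (Torquato, 2018). In practice, this is assessed by estimating the structure factor $S$ at the smallest wavenumbers that the observation window allows. Hawat, Gautier, Bardenet and Lachièze-Rey (2023) survey the available estimators and discuss a minimal wavenumber for each family. For the scattering intensity in a cube of side $L$, they argue that nothing below $\pi/(\sqrt d\,L)$ is accessible, and they suggest that this bound could be refined.

Such limits belong to particular estimators. We ask for the limit that belongs to the window. With infinitely many independent samples, one would know the law of the process in the window, including its correlation functions of all orders. Which structure factors remain possible? The pair correlation function at the observed lags gives an obvious constraint. The rest of the law could impose many more, since any candidate must be realized by a point process having all of these local statistics.

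For rapidly mixing processes with $S(0)>0$ and large windows, we show that it imposes no more. We obtain (i) a necessary and sufficient condition for a low-frequency perturbation of $S$ to be realizable without changing the law in the window, (ii) a mixing hyperuniform process with exactly the given law in any bounded window, and (iii) a sharp threshold for accessible wavenumbers. The threshold is $\pi\sqrt d/L$ for a cube of side $L$. For a ball of radius $R$, it is $j_{d/2-1,1}/R$, where $j_{\nu,n}$ is the $n$th positive zero of the Bessel function $J_\nu$.

Section 2 contains definitions and examples. Section 3 establishes (i) and (ii), and Section 4 establishes (iii). Section 5 discusses limitations. The longer proofs are in the appendices.

**Related work.** The closest result that we know is that of Björklund (2026a), who proves that hyperuniform processes are dense, though meagre, among ergodic processes. That result needs no mixing, but it approximates local laws in a weak topology. We match them exactly, keep mixing and isotropy, and control the whole structure factor. The transport construction of Klatt, Last, Lotz and Yogeshwaran (2025) turns ergodic processes into hyperuniform ones, but changes their local law. The minimax bounds of Mastrilli (2025) compare processes whose laws in the window are close, within a smoothness class. The tests of Klatt, Last and Henze (2022) and Björklund (2026b) assume a model for $S$ near zero. Our results show that an assumption of this kind cannot be traded for more samples.

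For lattice fields with finitely many states, Pivato (2001) and Goldstein, Kuna, Lebowitz and Speer (2017) study stationary extensions of a finite marginal, in particular periodic ones. At the level of covariances alone, our question is Krein's extension problem for positive definite functions. The extremal problem of Section 4 is dual to one of Logan (1983), whose multivariate versions were treated by Yudin (1981), Berdysheva (1999) and Gorbachev (2000). The constants in Proposition 8 are therefore classical. What is new is that they govern exact laws of point processes.

**Notation.** We write $B_r$ for the open centered ball of radius $r$, and $\hat f(k)=\int f(x)e^{-\mathrm i\langle k,x\rangle}\mathrm dx$. The number of unit lattice cubes meeting a set $A$ is $n(A)$. For a signed measure, $\|\cdot\|$ is the total variation norm, and $\|\cdot\|_{\mathcal G}$ is the norm of its restriction to a $\sigma$-field $\mathcal G$. We fix a radial probability density $\chi\in C_c^\infty(B_1)$ with $\hat\chi\ge0$, and set $\chi_\eta=\eta^{-d}\chi(\cdot/\eta)$. A *window* is a nonempty, bounded, open, convex subset of $\mathbb R^d$.

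## 2 Point processes and their twins

### 2.1 The structure factor

All point processes are simple. Let $X$ be stationary and locally square integrable, with intensity $\rho>0$. Put $X(f)=\sum_{x\in X}f(x)$ and $\bar X(f)=X(f)-\rho\int f$. The Fourier transform of the reduced covariance measure of $X$ is $\rho\,\mathcal S_X$, where $\mathcal S_X\ge 0$ is the *structure factor measure*. For bounded $f$ with bounded support,
$$
\operatorname{Var}X(f)=\frac{\rho}{(2\pi)^d}\int|\hat f|^2\,\mathrm d\mathcal S_X. \tag{1}
$$
A density $S_X$ of $\mathcal S_X$ is called the *structure factor*. Let $e_k(x)=e^{-\mathrm i\langle k,x\rangle}$. If $S_X$ is bounded and continuous, then (1) gives
$$
S_X(k)=\lim_{R\to\infty}\frac{\operatorname{Var}X(e_k\mathbf 1_{B_R})}{\rho|B_R|}. \tag{2}
$$
In that case $X$ is hyperuniform exactly when $S_X(0)=0$.

### 2.2 Twins

A stationary point process $Y$ is a *$W$-twin* of $X$ if $Y\cap W$ and $X\cap W$ have the same law. This relation is transitive and passes to smaller windows. Twins have the same intensity, and their reduced covariance measures agree on $W-W$. Hence
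$$
\int\hat\varphi\,\mathrm d\mathcal S_Y=\int\hat\varphi\,\mathrm d\mathcal S_X,\qquad\varphi\in C_c^\infty(W-W). \tag{3}
$$

### 2.3 Rapid mixing

Let $\alpha_X(A,A')$ be the supremum of $|\mathbb P(F\cap F')-\mathbb P(F)\mathbb P(F')|$ over $F\in\sigma(X\cap A)$ and $F'\in\sigma(X\cap A')$. If $\alpha_X(B_r,B_r+x)\to0$ as $|x|\to\infty$ for every $r$, then $X$ is mixing in the sense of ergodic theory. Our hypothesis is a quantitative version of this.

**Assumption A1.** *$X$ is stationary with intensity $\rho>0$, and $X(B_1)$ has moments of all orders. For each $q>0$ there is $C_q$ such that, for all bounded Borel sets $A,A'$,*
$$
\alpha_X(A,A')\le C_q\,n(A)\,n(A')\,(1+\operatorname{dist}(A,A'))^{-q}.
$$

We use two standard inequalities (Doukhan, 1994). If $\zeta,\zeta'$ are measurable with respect to $\sigma$-fields $\mathcal G,\mathcal G'$ with mixing coefficient $\alpha$, then
$$
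|\operatorname{Cov}(\zeta,\zeta')|\le C\alpha^{1/2}\|\zeta\|_4\|\zeta'\|_4,\qquad
\mathbb E\big|\mathbb E[\zeta\mid\mathcal G']-\mathbb E\zeta\big|\le C\alpha\|\zeta\|_\infty. \tag{4}
$$
Enlarging each of the two $\sigma$-fields by its own independent randomness does not increase $\alpha$, as one sees by conditioning on that randomness.

**Lemma 1.** *Under Assumption A1, the following hold.*

*(a) $X$ has a bounded continuous structure factor.*

*(b) If $f$ is real, $|f|\le1$, and $f=0$ outside a bounded set $A$, then the cumulant of $X(f)$ of order $m\ge2$ has modulus at most $C_m n(A)$.*

*(c) Fix bounded Borel sets $C,D$. For real $f_t$ with $|f_t|\le1$ and $f_t=0$ outside $tD$, as $t\to\infty$,*
$$
\operatorname{Cov}(X(f_t),X(tC))=\rho S_X(0)\int_{tC}f_t+o(t^d).
$$
*Variables of the form $t^{-d/2}\bar X(f_t)$ have bounded moments. Finitely many of them converge jointly to a Gaussian vector whenever their covariances converge.*

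Appendix A gives the proof.

### 2.4 Benchmark point processes

For a positively or negatively associated stationary process with pair correlation function $g$, and for sets at distance $r>0$, Poinas, Delyon and Lavancier (2019) prove that
$$
\alpha_X(A,A')\le\rho^2|A||A'|\sup_{|x|\ge r}|g(x)-1|.
$$
This applies to Poisson cluster processes and to determinantal processes with Hermitian kernel. Assumption A1 thus holds for the Poisson, Thomas, Ginibre and thinned Ginibre processes, where $g-1$ is zero or Gaussian. Among these benchmarks of Hawat et al., only the Ginibre ensemble has $S(0)=0$.

The Poisson process has an explicit hyperuniform twin, which shows where the freedom comes from. Choose $L$ so that $W$ fits in an open cube of side $L$ and $\rho L^d$ is an integer. Tile space by cubes of side $L$, and give them $2^d$ colors according to the parities of their indices. A translate of $W$ meets at most one cube of each color.

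Along each row of cubes of one color, in the first coordinate direction, run an independent stationary renewal process on $\mathbb Z$. Its gaps are $\mathrm{Poisson}(1)$ variables conditioned to be positive. When a gap of length $j$ starts at a cube, put $j$ independent uniform points in that cube, and leave the other cubes empty. The mean gap is $(1-e^{-1})^{-1}$, so each count $N_z$ is exactly $\mathrm{Poisson}(1)$. Superposing $\rho L^d$ independent copies and applying a uniform shift gives a $W$-twin of the Poisson process.

Let $J_z$ be the distance from $z$ to the first renewal at or after $z$. Then $N_z-1=J_{z+1}-J_z$, so partial sums along a row have bounded variance. The covariances of the counts decay exponentially, because the gap law is aperiodic with exponential moments. They therefore sum to zero. Thus $g-1$ decays exponentially and $S(k)=O(|k|^2)$.

This example relies on the independence properties of the Poisson process. The general case requires a different construction.

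## 3 Structure factors of twins

Call a real, even function $h\in L^1(\mathbb R^d)$ *admissible* for $W$ if
$$
h=0\ \text{ a.e. on }W-W,\qquad 1+\hat h\ge0.
$$
We shall add $S_X(0)\hat h(tk)$ to the structure factor while preserving the law in $tW$.

### 3.1 Resampling one block

The counts of $X$ in large disjoint cubes are nearly independent and Gaussian. We give them a different Gaussian law by changing one covariance at a time. Each change involves two cubes that no translate of the window meets together. It can be carried out so that forgetting either cube restores the previous law exactly.

Fix $\delta>0$ and a finite set $I\subset\mathbb Z^d$. Let $C_i=\delta(i+[0,1)^d)$, let $A=\bigcup_{i\in I}C_i$, and let $D\supset A$ be a bounded Borel set. Let $\Sigma$ be a real symmetric positive definite matrix indexed by $I$, with unit diagonal. We require $\Sigma_{ij}=0$ whenever $i\ne j$ and some translate of $W$ meets both $C_i$ and $C_j$.

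**Proposition 2.** *Let $X$ satisfy Assumption A1 with $s=S_X(0)>0$. There are point processes $Z_t$ on $tD$ with the following properties.*

*(a) $Z_t$ has the same law as $X$ on $t(D\setminus A)$, and on $t(D\cap(W+x))$ for every $x$.*

*(b) As $t\to\infty$, uniformly over complex $f$ with $|f|\le1$ and $f=0$ outside $tD$,*
$$
\operatorname{Var}Z_t(f)-\operatorname{Var}X(f)=\frac{\rho s}{(\delta t)^d}\sum_{i\ne j}\Sigma_{ij}\int_{tC_i}f\ \overline{\int_{tC_j}f}+o(t^d).
$$

*(c) For fixed $r$, the total variation distance between the laws of $Z_t\cap U$ and $X\cap U$ tends to zero, uniformly over unions $U\subset tD$ of two balls of radius $r$.*

Appendix B contains the proof.

### 3.2 Resampling the whole space

We now fill most of space with a random family of separated blocks and resample each of them. To keep track of mixing, let $d_r(X,Y)$ be the supremum, over $x$ and measurable $F,F'$, of
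$$
\big|\mathbb P(X\cap B_r\in F,\ X\cap(B_r+x)\in F')-\mathbb P(Y\cap B_r\in F,\ Y\cap(B_r+x)\in F')\big|.
$$
This is a pseudometric, and it increases with $r$.

**Proposition 3.** *Let $X$ satisfy Assumption A1 with $s=S_X(0)>0$. Let $h$ be admissible for $W$, and let $\varepsilon>0$. There are $tW$-twins $Y_t$ of $X$, each satisfying Assumption A1, such that*
$$
\limsup_{t\to\infty}\ \sup_k|S_{Y_t}(k)-S_X(k)-s\hat h(tk)|\le\varepsilon,
$$
*and $d_r(Y_t,X)\to0$ for every $r$. If $X$ is isotropic, $W$ is a ball and $h$ is radial, the twins can be chosen isotropic.*

This is proved in Appendix C. Letting $\varepsilon$ decrease slowly with $t$, we obtain twins with
$$
\sup_{k\in\mathbb R^d}|S_{Y_t}(k)-S_X(k)-S_X(0)\hat h(tk)|\xrightarrow[t\to\infty]{}0. \tag{5}
$$

Conversely, suppose that (5) holds for a real, even, integrable $h$. Taking $k=\xi/t$ and using $S_{Y_t}\ge0$ gives $1+\hat h\ge0$. For $\varphi\in C_c^\infty(W-W)$, Equation (3) applied to $\varphi(\cdot/t)$ reads
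$$
\int\hat\varphi(\xi)\,(S_{Y_t}-S_X)(\xi/t)\,\mathrm d\xi=0.
$$
In the limit, $\int\hat\varphi\hat h=0$. Hence $h=0$ a.e. on $W-W$. The two directions together give our first main result.

**Theorem 4.** *Let $X$ satisfy Assumption A1 with $S_X(0)>0$, and let $h$ be real, even and integrable. There exist $tW$-twins of $X$ satisfying Assumption A1 and (5) if and only if $h$ is admissible for $W$.*

### 3.3 Iterating across scales

The twins of Proposition 3 satisfy the same assumption as $X$, so the construction can be repeated in ever larger windows.

**Theorem 5.** *Let $X$ satisfy Assumption A1 with $s=S_X(0)>0$. For every window $W$, every $s'\ge0$ and every $\varepsilon>0$, there is a mixing $W$-twin $Y$ with a bounded continuous structure factor such that*
$$
S_Y(0)=s',\qquad\|S_Y-S_X\|_\infty\le|s'-s|+\varepsilon.
$$
*If $X$ is isotropic, $Y$ can be chosen isotropic. In particular, $X$ has a mixing hyperuniform $W$-twin.*

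*Proof.* Choose a monotone positive sequence $a_n\to s'$ with $a_0=s$ and $a_{n+1}\le\frac32a_n$. Choose $0<\varepsilon_n\le a_n/4$ with $\sum_n\varepsilon_n\le\varepsilon/2$. Let $u$ be a radial probability density vanishing on $B_2$. Then $\beta u$ is admissible for $B_1$ whenever $|\beta|\le1$.

Set $Y_0=X$. Suppose that $Y_n$ satisfies Assumption A1, and that its structure factor $S_n$ obeys $|S_n(0)-a_n|\le\varepsilon_n$. Then $\beta=a_{n+1}/S_n(0)-1$ lies in $(-1,1]$. For $t_n$ large enough, Proposition 3 gives a $B_{t_n}$-twin $Y_{n+1}$ of $Y_n$ with
$$
\big\|S_{n+1}-S_n-(a_{n+1}-S_n(0))\,\hat u(t_n\,\cdot)\big\|_\infty\le\varepsilon_{n+1},\qquad d_n(Y_{n+1},Y_n)\le2^{-n}.
$$
Evaluating at zero continues the induction. We take $t_n\uparrow\infty$ and $W\subset B_{t_0}$. Since
$$
\|S_{n+1}-S_n\|_\infty\le|a_{n+1}-a_n|+\varepsilon_n+\varepsilon_{n+1},
$$
the $S_n$ converge uniformly. Their limit equals $s'$ at zero and lies within $|s'-s|+\varepsilon$ of $S_X$.

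On every bounded set, the law of $Y_n$ is eventually constant. Kolmogorov's extension theorem gives a point process $Y$ with these limiting laws. It is a stationary $W$-twin of $X$, and it is isotropic if all $Y_n$ are. Passing to the limit in (1) shows that $S_Y=\lim S_n$.

Finally, $d_n(Y,Y_n)\le2^{1-n}$. For $n\ge r$, it follows that
$$
\alpha_Y(B_r,B_r+x)\le\alpha_{Y_n}(B_r,B_r+x)+6\cdot2^{-n}.
$$
Letting $|x|\to\infty$ and then $n\to\infty$ shows that $Y$ is mixing. ∎

Consider now any test of hyperuniformity based on any number of independent samples observed in $W$. If its level is at most $a$ over mixing hyperuniform processes, then its power is at most $a$ against every $X$ in Theorem 5. This includes the Poisson process, the Thomas process, and every proper independent thinning of the Ginibre ensemble.

Hyperuniform processes can also have twins that are not hyperuniform.

**Corollary 6.** *Let $X$ satisfy Assumption A1, and put $w=\operatorname{diam}W$. Suppose that, for some $r$, the count $X(B_r)$ is not almost surely a function of $X\cap(B_{r+w}\setminus B_r)$. Then $X$ has mixing $W$-twins with any prescribed value of $S(0)\ge0$. This applies to the Ginibre ensemble, for every $W$.*

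*Proof.* Take an independent Poisson process, and keep as centers its points that have no neighbor within distance $2(r+w)$. Around each center, independently, resample $X$ in the ball of radius $r$ from its conditional law given the surrounding annulus of width $w$. As in Step 3 of Appendix C, the result $Y$ is a $W$-twin satisfying Assumption A1.

Given $X$ and the centers, the resampled configurations are independent. If $\lambda>0$ is the intensity of the centers, then
$$
\operatorname{Var}Y(B_R)\ge\lambda|B_{R-r}|\ \mathbb E\operatorname{Var}\big(X(B_r)\mid X\cap(B_{r+w}\setminus B_r)\big).
$$
Hence $S_Y(0)>0$, and Theorem 5 applies to $Y$.

The restriction $K$ of the Ginibre kernel to $B_{r+w}$ is trace class with all eigenvalues below one (Hough et al., 2009). This disk is empty with probability $\det(\mathrm{Id}-K)>0$. It contains a single point, lying in $B_r$, with probability at least $\det(\mathrm{Id}-K)\rho|B_r|$. An empty annulus thus leaves $X(B_r)$ undetermined. ∎

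## 4 The smallest accessible wavenumber

By Theorem 5, a window cannot certify that $S(0)>0$. It may still certify that some fluctuations occur at wavenumbers below a given $K$. We now find the values of $K$ for which it does.

### 4.1 A threshold for convex windows

Let $\kappa(W)$ be the supremum of all $c\ge0$ for which there is a nonnegative tempered measure $\mu$ with $\mu(B_c)=0$ and
$$
\int\hat\varphi\,\mathrm d\mu=\int\hat\varphi(\xi)\,\mathrm d\xi,\qquad\varphi\in C_c^\infty(W-W). \tag{6}
$$
Condition (6) says that the inverse Fourier transform of $\mu$ equals $\delta_0$ on $W-W$. By scaling, $\kappa(tW)=\kappa(W)/t$.

**Theorem 7.** *Let $X$ satisfy Assumption A1 with $s=S_X(0)>0$.*

1. *If $c<\kappa(W)$, there are mixing hyperuniform $tW$-twins $Y_t$ with*
$$
\sup_{|k|\le c/t}S_{Y_t}(k)\xrightarrow[t\to\infty]{}0.
$$
2. *If $c>\kappa(W)$, there is $\eta>0$ such that, for all large $t$, every $tW$-twin $Y$ satisfies $\mathcal S_Y(B_{c/t})\ge\eta|B_{c/t}|$.*

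*Proof.* For the first claim, choose $\lambda>1$ and $c'$ with $c<c'<\kappa(\lambda W)$. Take $\mu$ satisfying (6) for $\lambda W$, with $\mu(B_{c'})=0$. By symmetrizing, we may assume that $\mu$ is even. For small $a$, the function $p=\mu*\chi_a$ is nonnegative and vanishes on $\overline{B_c}$. It is smooth, with derivatives of polynomial growth. Its inverse Fourier transform $\check p$ still equals $\delta_0$ on $\lambda(W-W)$.

Set $h=(\check p-\delta_0)*\chi_b$. Then $\hat h=(p-1)\hat\chi(b\,\cdot)$ is a Schwartz function, and $h$ vanishes on $W-W$ when $b$ is small. Moreover,
$$
1+\hat h(\xi)=1-\hat\chi(b\xi)+p(\xi)\hat\chi(b\xi)\ge0.
$$
Thus $h$ is admissible. Given $\varepsilon>0$, we can choose $b$ so that $1+\hat h\le\varepsilon$ on $\overline{B_c}$.

For large $t$, Theorem 4 gives a twin satisfying Assumption A1 whose structure factor is at most $2s\varepsilon$ for $|k|\le c/t$. If this twin is not already hyperuniform, Theorem 5 makes it so while changing its structure factor by at most $3s\varepsilon$. Letting $\varepsilon$ decrease slowly with $t$ proves the first claim.

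Suppose that the second claim fails. Then there are $t_n\to\infty$ and $t_nW$-twins $Y_n$ such that the measures
$$
\mu_n(E)=s^{-1}t_n^d\,\mathcal S_{Y_n}(E/t_n)
$$
satisfy $\mu_n(B_c)\to0$. Fix $\psi\in C_c^\infty(W)$ with $\hat\psi(0)\ne0$. The linear statistic of $x\mapsto\psi(x/t_n)e^{\mathrm i\langle\xi_0,x\rangle/t_n}$ has the same variance under $X$ and $Y_n$. By (1),
$$
\int|\hat\psi(\xi-\xi_0)|^2\mu_n(\mathrm d\xi)\le s^{-1}\|S_X\|_\infty\|\hat\psi\|_2^2\qquad\text{for all }\xi_0.
$$
The $\mu_n$ therefore give uniformly bounded mass to all unit balls. A subsequence converges, vaguely and against Schwartz functions, to a tempered measure $\mu$ with $\mu(B_c)=0$. By (3), for $\varphi\in C_c^\infty(W-W)$,
$$
\int\hat\varphi\,\mathrm d\mu_n=s^{-1}\int\hat\varphi(\xi)S_X(\xi/t_n)\,\mathrm d\xi\longrightarrow\int\hat\varphi.
$$
So $\mu$ satisfies (6), contradicting $c>\kappa(W)$. ∎

### 4.2 Boxes and balls

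Let $\lambda_1(W)$ be the first eigenvalue of the Dirichlet Laplacian on $W$.

**Proposition 8.** *Every window satisfies $\kappa(W)\le\sqrt{\lambda_1(W)}$. Equality holds for boxes and balls:*
$$
\kappa\Big(\prod_{j=1}^d\big(-\tfrac{L_j}2,\tfrac{L_j}2\big)\Big)=\pi\Big(\sum_{j=1}^dL_j^{-2}\Big)^{1/2},\qquad\kappa(B_R)=\frac{j_{d/2-1,1}}R.
$$

*Proof.* The upper bound is Yudin's argument. For real $\psi\in C_c^\infty(W)$, the function $(c^2-|\xi|^2)|\hat\psi(\xi)|^2$ is the Fourier transform of an element of $C_c^\infty(W-W)$. It is nonpositive outside $B_c$. If $\mu$ satisfies (6) and $\mu(B_c)=0$, we get $c^2\|\psi\|_2^2\le\|\nabla\psi\|_2^2$. Minimizing over $\psi$ gives $c^2\le\lambda_1(W)$.

For the unit ball, we use the formula of Frappier and Olivier (1993) and Grozev and Rahman (1995), which also underlies Ogata's quadrature. If $\nu>-1$ and $F$ is even, entire of exponential type at most $2$, and rapidly decreasing on $\mathbb R$, then
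$$
\int_0^\infty F(r)r^{2\nu+1}\mathrm dr=\sum_{n\ge1}w_nF(j_{\nu,n}),\qquad w_n=\frac{2j_{\nu,n}^{2\nu}}{J_{\nu+1}(j_{\nu,n})^2}.
$$
Take $\nu=d/2-1$, and let $\mu$ spread the mass $|\mathbb S^{d-1}|w_n$ uniformly over the sphere of radius $j_{\nu,n}$, for each $n$. The weights grow polynomially, so $\mu$ is tempered. For $\varphi\in C_c^\infty(B_2)$, applying the formula to the spherical mean of $\hat\varphi$ gives (6). Hence $\kappa(B_1)\ge j_{\nu,1}=\sqrt{\lambda_1(B_1)}$.

When $d=1$, rescaling gives, for an interval of length $L$, a measure supported on $\{|\xi|\ge\pi/L\}$. A product of such measures satisfies (6) for a box and has the required gap. ∎

For a box, the threshold is half the smallest norm $k_{\min}^{\mathrm{res}}$ of the restricted allowed wavevectors of Hawat et al. For a cube, it is $d$ times their lower bound. For a disk, it is about $2.405/R$, whereas the first allowed wavenumber of Bartlett's isotropic estimator is about $3.832/R$.

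The certificate above the threshold is explicit. For real $\psi\in C_c^\infty(W)$ and $K>0$, Equation (1) gives
$$
\frac{\rho\|\psi\|_1^2}{(2\pi)^d}\,\mathcal S_X(B_K)\ge\operatorname{Var}X(\psi)-K^{-2}\sum_{j=1}^d\operatorname{Var}X(\partial_j\psi).
$$
This inequality needs no mixing, and its right-hand side can be estimated from samples in $W$. For large boxes and balls, it reaches the threshold as $\psi$ approaches the first Dirichlet eigenfunction. In a box, that eigenfunction is the first sinusoidal taper.

## 5 Summary and discussion

For a rapidly mixing process with $S(0)>0$, the full law in a large window constrains the low-frequency structure factor no more than the observed pair correlations do. It never excludes hyperuniformity, and its resolution limit is $\kappa(W)$. This does not conflict with consistency results, in which the process stays fixed while the window grows. It applies to any procedure with a maximal window size, including the multiscale test of Hawat et al. once its windows are capped.

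Ergodicity cannot replace Assumption A1. On the line, take independent fair bits $b_n$ and a Borel injection $\theta:\{0,1\}^{\mathbb Z}\to[0.1,0.2]$. Put points at $n$ and $n+\theta((b_{n+j})_j)$, add a point at $n+0.3$ when $b_n=1$, and shift uniformly. This process is ergodic and not hyperuniform. Its law in $(0,4)$ forces consecutive groups of points to be at unit distance and to encode successive shifts of one sequence. It therefore has no twin but itself.

Two questions remain open here. First, Theorem 5 gives no decay rate for $S_Y$ at zero, and does not assert that $g_Y-1$ is integrable. We obtained both only for the explicit Poisson twin of Section 2.4. Second, we have not determined whether $\kappa(W)=\sqrt{\lambda_1(W)}$ for all centrally symmetric windows.

## Appendix A. Proof of Lemma 1

(a) Let $Q=[0,1)^d$. The reduced covariance measure is the locally finite sum, over $z\in\mathbb Z^d$, of the finite signed measures
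$$
c_z(\varphi)=\mathbb E\int_Q\int_{Q+z}\varphi(x-y)\,\bar X(\mathrm dy)\,\bar X(\mathrm dx).
$$
The transform $\hat c_z(k)=\operatorname{Cov}(X(e_k\mathbf 1_Q),X(e_k\mathbf 1_{Q+z}))$ is continuous. By (4), it decays faster than any power of $|z|$, uniformly in $k$. Hence $\rho^{-1}\sum_z\hat c_z$ is a bounded continuous density of $\mathcal S_X$.

(b) Consider the joint cumulant of $X(f\mathbf 1_{Q+z_1}),\dots,X(f\mathbf 1_{Q+z_m})$. If the set of indices has diameter $\ell>0$, it splits into two groups at distance at least $\ell/m$. By (4), every mixed moment factorizes across these groups up to an error $O((1+\ell)^{-q})$, for any $q$. The cumulant is a polynomial in the moments that vanishes when they factorize exactly. It is therefore $O((1+\ell)^{-q})$. Sum over $z_2,\dots,z_m$, and then over the $n(A)$ relevant values of $z_1$.

(c) By (1), Plancherel's identity and the Cauchy–Schwarz inequality, the error in the covariance formula is at most a constant times
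$$
\|f_t\|_2\ t^{d/2}\Big(\int|S_X(\xi/t)-S_X(0)|^2\,|\widehat{\mathbf 1_C}(\xi)|^2\,\mathrm d\xi\Big)^{1/2}.
$$
This is $o(t^d)$ by dominated convergence. By (b), the $m$th cumulant of a fixed linear combination of normalized statistics is $O(t^{d-md/2})$. The remaining claims follow from the method of moments. ∎

## Appendix B. Proof of Proposition 2

The following lemma turns approximate equality of two overlapping marginals into exact equality. It combines the usual gluing of couplings with a conditional version of the rounding step of Altschuler, Weed and Rigollet (2017).

**Lemma 9.** *Let $P$ be a probability measure and $Q$ a finite nonnegative measure on a product $\Omega_1\times\Omega_0\times\Omega_2$ of standard Borel spaces. Suppose that their marginals $P_a,Q_a$ on $\Omega_a\times\Omega_0$ satisfy $\|P_a-Q_a\|\le\varepsilon$ for $a=1,2$. Then some probability measure $P'$ has marginals exactly $P_1,P_2$ and satisfies $\|P'-Q\|\le5\varepsilon$.*

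*Proof.* Let $w_a=\mathrm d(P_a\wedge Q_a)/\mathrm dQ_a$ and $R=w_1w_2Q$. Since $1-w_1w_2\le(1-w_1)+(1-w_2)$, we have $\|Q-R\|\le2\varepsilon$. Also $R_a\le P_a$.

The nonnegative measures $P_1-R_1$ and $P_2-R_2$ have the same marginal on $\Omega_0$, of mass at most $3\varepsilon$. Join them into a measure $R'$ by making the two outer coordinates conditionally independent given the middle one. Then $P'=R+R'$ has the required properties. ∎

**Step 1: conditional Gaussian limits.** Let $P_t$ be the law of $X\cap tD$. On configurations $\omega$ in $tD$, define
$$
V_i(\omega)=\frac{\omega(tC_i)-\rho(\delta t)^d}{\sqrt{\rho s(\delta t)^d}},\qquad i\in I.
$$
By Lemma 1(c), the law of $V$ under $P_t$ converges to the standard Gaussian law $\gamma$ on $\mathbb R^I$.

Let $\mathcal F_i$ be generated by the configuration in $t(D\setminus C_i)$. Write $\gamma_iG$ for $G$ integrated in its $i$th variable against the standard Gaussian. We claim that, for bounded continuous $G$, under $P_t$,
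$$
\mathbb E\big|\mathbb E[G(V)\mid\mathcal F_i]-(\gamma_iG)(V)\big|\to0, \tag{7}
$$
$$
\sup_U\ \mathbb E\Big|\mathbb E[G(V)\mid X\cap U]-\int G\,\mathrm d\gamma\Big|\to0, \tag{8}
$$
where $U$ ranges over the sets in Proposition 2(c).

Both upper limits are subadditive in $G$ and at most $2\|G\|_{L^1(\gamma)}$. By density, it suffices to treat products of bounded Lipschitz functions of single coordinates.

For (7), all factors but the $i$th are $\mathcal F_i$-measurable. Remove an inner boundary layer of width $\sqrt t$ from $tC_i$, and recenter the count. By Lemma 1(b), this changes $V_i$ by $O(t^{-1/4})$ in $L^2$. The new count depends on a set at distance at least $\sqrt t$ from $t(D\setminus C_i)$. The second inequality in (4) now gives (7).

For (8), remove instead the $\sqrt t$-neighborhood of $U$ from all the cubes. This changes $V$ by $O(t^{-d/4})$ in $L^2$, and the same inequality applies uniformly in $U$.

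**Step 2: a path of covariance matrices.** Starting from the identity, cycle $N$ times through the pairs $\{i,j\}$ with $i\ne j$ and $\Sigma_{ij}\ne0$. At each visit, add $\Sigma_{ij}/N$ to the entries $(i,j)$ and $(j,i)$. This gives matrices $\Gamma_0=\mathrm{Id},\dots,\Gamma_L=\Sigma$ within $O(1/N)$ of the segment from $\mathrm{Id}$ to $\Sigma$. Fix $N$ so large that they are all positive definite.

Let $H_\ell$ be the density of $\mathcal N(0,\Gamma_\ell)$ with respect to $\gamma$. If step $\ell$ changes the pair $\{i,j\}$, deleting either coordinate makes the two consecutive Gaussian laws equal. Hence
$$
\gamma_iH_\ell=\gamma_iH_{\ell-1},\qquad\gamma_jH_\ell=\gamma_jH_{\ell-1}. \tag{9}
$$
For $n\ge1$, put
$$
Q_t^{\ell,n}=(H_\ell\wedge n)(V)\,P_t,\qquad\eta_n=\max_\ell\|H_\ell-H_\ell\wedge n\|_{L^1(\gamma)}.
$$
Then $\eta_n\to0$. By (7) and (9),
$$
\limsup_{t\to\infty}\|Q_t^{\ell,n}-Q_t^{\ell-1,n}\|_{\mathcal F_i}\le2\eta_n,
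$$
and likewise on $\mathcal F_j$. Choose $n(t)\to\infty$ so slowly that, with $Q_t^\ell=Q_t^{\ell,n(t)}$, these $2L$ norms all tend to zero.

**Step 3: restoring the marginals.** Set $P_t^0=Q_t^0=P_t$. Suppose that $P_t^{\ell-1}$ is a probability measure with $\|P_t^{\ell-1}-Q_t^{\ell-1}\|\to0$. Split a configuration into its parts in $tC_i$, in $t(D\setminus(C_i\cup C_j))$, and in $tC_j$. Apply Lemma 9 to $P_t^{\ell-1}$ and $Q_t^\ell$. We obtain a probability measure $P_t^\ell$ with $\|P_t^\ell-Q_t^\ell\|\to0$, which agrees exactly with $P_t^{\ell-1}$ on $\mathcal F_i$ and on $\mathcal F_j$.

Let $Z_t$ have law $P_t^L$. For every pair used, $D\setminus A$ misses both cubes, and each translate of $W$ misses at least one. No step changes the laws listed in (a), which proves (a).

For fixed $n$ and large $t$, we have $Q_t^L\ge Q_t^{L,n}$. The mass of the first measure tends to $1$, and that of the second has a limit of at least $1-\eta_n$. Therefore
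$$
\limsup_{t\to\infty}\|P_t^L-(H_L\wedge n)(V)P_t\|\le\eta_n. \tag{10}
$$
Combining (8) with (10) and letting $n\to\infty$ proves (c).

**Step 4: variances.** By treating real and imaginary parts separately, it suffices to prove (b) along an arbitrary sequence of real functions $f_t$. Let $T(\omega)=t^{-d/2}(\omega(f_t)-\rho\int f_t)$.

By Lemma 1(c), every subsequence has a further subsequence along which $(T,V)$ converges under $P_t$ to
$$
(\langle c,V_\infty\rangle+T^\perp,\ V_\infty).
$$
Here $V_\infty\sim\gamma$, the centered Gaussian variable $T^\perp$ is independent of $V_\infty$, and
$$
c_i=\lim\sqrt{\rho s}\ \delta^{-d/2}t^{-d}\int_{tC_i}f_t.
$$
By (10), the limit under $P_t^L$ is this law reweighted by $H_L(V_\infty)$. It has the same description, now with $V_\infty\sim\mathcal N(0,\Sigma)$. The variance of the limit of $T$ thus changes by $\sum_{i\ne j}\Sigma_{ij}c_ic_j$.

Finally, partition $D$ into finitely many sets, each contained in a translate of $W$. By (a), Lemma 1(c) and Minkowski's inequality, $T$ is centered and bounded in $L^4$ under $P_t^L$, as it is under $P_t$. The variances therefore converge under both laws, which proves (b). ∎

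## Appendix C. Proof of Proposition 3

**Step 1: discretizing $h$.** Apply to $h$, in this order, the following operations:

1. the dilation $h\mapsto\lambda^{-d}h(\cdot/\lambda)$, with $\lambda>1$;
2. multiplication by $\chi(\cdot/R)/\chi(0)$;
3. convolution with $\chi_\eta$;
4. multiplication by $1-\eta$.

Each preserves the inequality $\hat h\ge-1$. Indeed, the second convolves $\hat h$ with a probability density, and the third multiplies it by a function with values in $[0,1]$. Each changes $h$ arbitrarily little in $L^1$ for suitable parameters. We may therefore assume that $h\in C_c^\infty$, that its support is at positive distance from $W-W$, and that $\inf(1+\hat h)>0$.

Set $\sigma_m=\delta^dh(\delta m)$ and $\Sigma_{ij}=\mathbf 1_{\{i=j\}}+\sigma_{i-j}$. By Poisson summation, this Toeplitz matrix has symbol
$$
1+\sum_{n\in\mathbb Z^d}\hat h(\xi+2\pi n/\delta),\qquad\xi\in[-\pi/\delta,\pi/\delta]^d.
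$$
For small $\delta$, the symbol is positive, so all finite principal submatrices are positive definite. We also take $\sqrt d\,\delta<\operatorname{dist}(\operatorname{supp}h,W-W)$. Then $\Sigma$ has unit diagonal and the zero entries required in Section 3.1.

Let $\Lambda=|\widehat{\mathbf 1_{[0,1)^d}}|^2\le1$. The function
$$
\Lambda(\delta\xi)\sum_m\sigma_me^{-\mathrm i\delta\langle\xi,m\rangle} \tag{11}
$$
is the Fourier transform of the piecewise multilinear interpolant of $h$ on $\delta\mathbb Z^d$. This interpolant converges to $h$ in $L^1$. Fix $\delta$ so small that (11) is uniformly within $\varepsilon/(2s)$ of $\hat h$.

**Step 2: placing the blocks.** We use Matheron's dead leaves model. Let $w=\operatorname{diam}W$, let $M$ be a large multiple of $\delta$, and let $\tau>0$. Take a Poisson process on $\mathbb R^d\times[0,\tau]$ with intensity $M^{-d}$, independent of $X$. Its point $b=(x,u)$ represents the *leaf* $x+[0,M)^d$, with label $u$, divided into cells $x+C_i$.

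A cell is *active* if its $(w+1)$-neighborhood lies in its leaf and meets no leaf with a smaller label. Let $A_b$ be the union of the active cells of $b$, and let $D_b$ be the open $w$-neighborhood of $A_b$. Distinct nonempty sets $D_b$ are at distance at least $1$. Up to translation, they take finitely many shapes, each a finite union of convex sets.

Let $\theta_m\delta^{-d}$ be the intensity of ordered pairs of active cells of a common leaf whose indices differ by $m$. For fixed $m$, a leaf contains $(M/\delta)^d(1+o(1))$ such pairs of cells whose neighborhoods lie inside it, as $M\to\infty$. When the label is $u$, each of these pairs is active with probability $e^{-u(1+o(1))}$. By the Mecke formula, $\theta_m\to1-e^{-\tau}$. Only finitely many $\sigma_m$ are nonzero, so we can fix $\tau$ and $M$ with
$$
\sum_m|1-\theta_m||\sigma_m|\le\varepsilon/(2s). \tag{12}
$$

**Step 3: the twin.** Let $t\ge1$. For each of the finitely many shapes, fix a process $Z_t$ from Proposition 2. Independently for each leaf, replace $X\cap tA_b$ by a sample from the conditional law of the translated $Z_t$, given that it agrees with $X$ on $t(D_b\setminus A_b)$. Call the resulting stationary process $Y_t$.

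Condition on the leaves. By Proposition 2(a), $Y_t\cap tD_b$ has the law of the translated $Z_t$. A translate of $tW$ either misses all the sets $tA_b$ or lies inside one $tD_b$. In both cases, $Y_t$ has the law of $X$ there. So $Y_t$ is a $tW$-twin, and its conditional intensity given the leaves is the constant $\rho$.

As a twin, $Y_t$ has all local moments. For a deterministic $r_t<\infty$, its restriction to any set is a function of $X$, the leaves and their independent resampling variables within distance $r_t$ of that set. For two sets more than $2r_t$ apart, $\alpha_{Y_t}$ is thus bounded by $\alpha_X$ of their $r_t$-neighborhoods. Hence $Y_t$ satisfies Assumption A1.

**Step 4: its structure factor.** We again condition on the leaves. All bounds in this step are uniform in the leaves, in $k$, and in $R\ge t$. Put $f=e_k\mathbf 1_{B_R}$.

At most $O((R/t)^d)$ nonempty blocks $tD_b$ come within $\sqrt t$ of $B_R$. Split the part of $B_R$ outside the blocks into the set $E_1$ of points within $\sqrt t$ of a block and the remainder $E_2$. Then $n(E_1)=O(t^{-1/2}R^d)$. For $Z=X$ and for $Z=Y_t$,
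$$
Z(f)=\sum_bZ(f\mathbf 1_{tD_b})+X(f\mathbf 1_{E_2})+X(f\mathbf 1_{E_1}).
$$

The term of block $b$ is a function of $X\cap tD_b$ and of its own independent randomness. After centering, its $L^4$ norm is $O(t^{d/2})$, as in Step 4 of Appendix B. Cut $E_2$ along the unit lattice cubes. These pieces and the other blocks all lie at distance at least $\sqrt t$ from $tD_b$. By (4) and Assumption A1 with $q$ large, their absolute covariances with the term of block $b$ sum to $O(1)$.

The sum without the $E_1$ term therefore has variance $O(R^d)$. By Lemma 1(b) and the Cauchy–Schwarz inequality, restoring that term changes the variance by $O(t^{-1/4}R^d)$. We obtain
$$
\operatorname{Var}Z(f)=\sum_b\operatorname{Var}Z(f\mathbf 1_{tD_b})+\operatorname{Var}X(f\mathbf 1_{E_2})+O(t^{-1/4}R^d).
$$
Subtract the formulas for $Y_t$ and $X$, and apply Proposition 2(b) to each block. The errors add up to $o(1)R^d$ as $t\to\infty$.

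The conditional means do not depend on the leaves, so averaging over the leaves gives the unconditional variances. Divide by $\rho|B_R|$ and let $R\to\infty$. Blocks crossing the sphere contribute nothing in this limit. By (2), uniformly in $k$,
$$
S_{Y_t}(k)-S_X(k)=s\,\Lambda(\delta tk)\sum_m\theta_m\sigma_me^{-\mathrm i\delta t\langle k,m\rangle}+o(1).
$$
Together with (11) and (12), this gives the asserted approximation.

**Step 5: the distance $d_r$.** Fix two balls of radius $r$. With probability $1-O(t^{-1/2})$ over the leaves, uniformly in the two centers, neither ball comes within $\sqrt t$ of the boundary of a block. Condition on such leaves.

If both balls lie in one block, Proposition 2(c) applies. If both lie outside all blocks, then $Y_t=X$ on them. In the remaining cases, the two configurations depend on $X$ only through two sets at distance at least $\sqrt t$, each meeting $O(t^d)$ unit cubes. Probabilities of product events then factorize up to $o(1)$, for both $X$ and $Y_t$. The individual factors differ by $o(1)$, by Proposition 2(c). Hence $d_r(Y_t,X)\to0$.

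**Step 6: isotropy.** Suppose that $X$ is isotropic, $W$ is a ball, and $h$ is radial. Rotate each leaf about its corner by an independent uniform rotation, together with its cells and its process $Z_t$. The preceding estimates are unchanged, and $Y_t$ is isotropic. The main term in Step 4 is replaced by its rotational average, which obeys the same error bound because $\hat h$ is radial. ∎
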